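# A short proof of the genericity theorem for the modified standard embedding, with one correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified standard embedding turns the search for a goal realizer in multiobjective optimization into a one-parametric problem. We give an elementary proof that the $C^3$ data for which this problem is regular on $[0,1]$ in the sense of Jongen, Jonker and Twilt form an open and dense set in the strong topology. The proof rests on three explicit polynomial parametrizations and uses neither Sard's theorem nor transversality. It also shows that Kojima–Hirabayashi regularity holds on an open and dense set of $C^2$ data. The original theorem further asserts that the set of *all* Kojima–Hirabayashi regular data is open. We disprove this in every dimension $n\ge2$ and prove it under the Mangasarian–Fromovitz constraint qualification.

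**Keywords:** multiobjective optimization, standard embedding, generalized critical points, singularities, genericity

## 1 Introduction

The underlying problem is

$$\text{(MOP)}\qquad \min\{(f_1(x),\dots,f_l(x))\mid x\in\mathbb R^n,\ g_j(x)\le0,\ j=1,\dots,s\}.$$

A decision maker names a goal $\mu\in\mathbb R^l$ and asks for a *goal realizer*, a feasible point with $f_k(x)\le\mu_k$ for all $k$. The paper [S] looks for one by pathfollowing. Put $m=s+l+1$, choose $x^0$ and $\varrho>\|x^0\|^2$, and collect the data in

$$h=(h_0,\dots,h_m)=\big(\|x-x^0\|^2,\ g_1,\dots,g_s,\ f_1-\mu_1,\dots,f_l-\mu_l,\ \|x\|^2-\varrho\big).\tag{1.1}$$

Fix $a_1,\dots,a_{m-1}>0$ and set $a_m=0$. The *modified standard embedding* $\phi(h)=(G_0,\dots,G_m)$ is

$$G_0=h_0,\qquad G_j=t\,h_j+(t-1)a_j\quad(0<j<m),\qquad G_m=h_m.$$

It defines the problems

$$P(t):\qquad \min\{G_0(x,t)\mid G_j(x,t)\le0,\ j=1,\dots,m\}.$$

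The pathfollowing results of [S] assume that $P(t)$ is regular in the sense of Jongen–Jonker–Twilt (JJT) or of Kojima–Hirabayashi (KH). This raises two questions.

**Question 1:** Can regularity be achieved by an arbitrarily small change of $h$?

**Question 2:** Does regularity survive small changes of $h$?

Both are the subject of Theorem 3.6 of [S], which we take as its main theorem. There $h$ ranges over the whole space $X^q=C^q(\mathbb R^n,\mathbb R^{m+1})$ with the strong $C^q$ topology. Let $\mathcal F|_I$ and $\mathcal G|_I$ be the classes of problems that are JJT-regular and KH-regular, respectively, for $t\in I$. The theorem asserts:

- in $X^3$, the set $\phi^{-1}(\mathcal F|_{[0,1]})$ is open and $\phi^{-1}(\mathcal F|_{(0,1]})$ is dense;
- in $X^2$, the set $\phi^{-1}(\mathcal G|_{[0,1]})$ is open and $\phi^{-1}(\mathcal G|_{(0,1]})$ is dense.

We prove three of these four assertions, with density even for $[0,1]$. The remaining one, openness in $X^2$, is false for $n\ge2$ (Example 4.1). Theorem 3.1 (ii) and (iii) replace it.

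The proof in [S] adapts the perturbation theorems of [9] and [8], referring to those papers for the arguments. It globalizes them by an induction over annuli and takes the openness of $\mathcal F$ from [7]. Related genericity theorems for other embeddings appear in [1], [2], [3].

We use none of these results. At a degenerate point, the equations expressing the degeneracy can be solved, without division, for some of the derivatives of $h$. In each of three cases this removes exactly $n$ degrees of freedom. Since $x$ supplies only $n$, generic data satisfy no further nontrivial polynomial equation there. It then remains to see that a few polynomials are not identically zero.

The five types and their local behaviour are due to [7] (cf. also [4]). That JJT-regularity implies KH-regularity is known (cf. [9] and [S, Remark 2.2]). Moving jets by adding polynomials is Thom's device, and its measure-theoretic use is developed in [6]. Adjoining a kernel vector as an unknown, and testing a generic property on one example, are standard in algebraic geometry. Our contribution is the reduction to the three parametrizations, together with the correction.

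## 2 Theoretical Background

In this section $G=(G_0,\dots,G_m)$ is arbitrary. At a feasible point $(x,t)$ put

$$A=\{j\ge1\mid G_j=0\},\qquad p=|A|,\qquad A_0=A\cup\{0\},\qquad u_j=\nabla_xG_j .$$

For $B\subset A_0$, let $U_B$ be the matrix with columns $u_j$, $j\in B$, and let $T_B=\ker U_B^T$.

A *relation* is a nonzero $\lambda\in\mathbb R^{A_0}$ with $\sum\lambda_ju_j=0$. The point is a *generalized critical (g.c.) point* if a relation exists. By Gordan's alternative, the Mangasarian–Fromovitz constraint qualification (MFCQ) fails exactly when there is a relation $\lambda\ge0$ with $\lambda_0=0$.

Given a relation, put

$$L=\sum_{j\in A_0}\lambda_jG_j,\qquad H=D_x^2L,\qquad K_B=\begin{pmatrix}H&U_B\\U_B^T&0\end{pmatrix}.$$

The equation $K_B(v,w)=0$ says that $v\in T_B$ and $Hv=-U_Bw$. This gives:

**(K)** $K_B$ is nonsingular if and only if $U_B$ has independent columns and the form $H|_{T_B}$ is nonsingular. If the columns are independent, $(v,w)\mapsto v$ identifies $\ker K_B$ with the null space of $H|_{T_B}$.

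**Definition 2.1** (cf. [7], [4]). The five types of g.c. points are as follows.

**Type 1.** There is a relation with $\lambda_0=1$ and no zero entry, and $\det K_A\ne0$.

**Type 2.** There is a relation with $\lambda_0=1$ and exactly one zero entry $\lambda_k$. With $B=A\setminus\{k\}$, both $K_B$ and $K_A$ are nonsingular, and
$$\gamma:=u_k^T\xi+\partial_tG_k\ne0,\qquad\text{where } K_B(\xi,\eta)=-(\partial_t\nabla_xL,\ \partial_tG_B).$$

**Type 3.** There is a relation with $\lambda_0=1$ and no zero entry, $\operatorname{rank}U_A=p$, and $\ker K_A$ is a line. For a vector $(v,w)$ spanning it,
$$\beta_1:=D_x^3L(v,v,v)+3\sum_{j\in A}w_jD_x^2G_j(v,v)\ne0,\qquad \beta_2:=v^T\partial_t\nabla_xL+w^T\partial_tG_A\ne0 .$$

**Type 4.** There is a relation whose only zero entry is $\lambda_0$, and $\partial_tL\ne0$. For some $r\in A$ and $B=A\setminus\{r\}$, both $K_B$ and $K_{B\cup\{0\}}$ are nonsingular.

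**Type 5.** We have $p=n+1$, the gradients $\nabla_{(x,t)}G_j$, $j\in A$, are independent, and any $n$ of the vectors $u_j$, $j\in A_0$, are independent.

The problem is *JJT-regular* on $I$ if every g.c. point with $t\in I$ has one of these types.

**Remark 2.2.** These are the full conditions of [7], which [S] only summarizes, rewritten by means of (K). The translation is as follows.

- In Type 2, $\gamma$ is the derivative of $G_k$ along the critical curve of the problem without the $k$-th constraint.
- In Type 3, the usual formulas result from substituting $w=-(U_A^TU_A)^{-1}U_A^THv$.
- In Type 4, let $W$ be a basis matrix of $T_A=T_B$, and put $C=W^THW$ and $b=W^Tu_0$. One usually requires that $\partial_tL\cdot C$ be nonsingular and $b^TC^{-1}b\ne0$. By a Schur complement, the last condition says that $b\ne0$ and $H|_{T_{B\cup\{0\}}}$ is nonsingular.
- In Type 5, one usually requires that the dependence among the $u_j$, $j\in A$, have no zero coefficient, and that certain numbers $\Delta_{ij}$, $i\ne j$, be nonzero. Up to sign, these are the coordinates of $u_0$ in the bases $U_{A\setminus\{j\}}$.

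With $y_j^+=\max(y_j,0)$ and $y_j^-=\min(y_j,0)$, the *Kojima mapping* is

$$\mathcal H(x,y,t)=\Big(u_0+\sum_{j=1}^m y_j^+u_j,\ \ (y_j^--G_j)_{j=1}^m\Big).$$

Its zeros lie over the stationary points. A *cell* is obtained by imposing, for each $j$, one of the conditions $y_j\ge0$, $y_j=0$, $y_j\le0$.

**Definition 2.3** (cf. [8]). A zero of $\mathcal H$ is *regular* if the restriction of $\mathcal H$ to each cell containing it has a surjective derivative there. The problem is *KH-regular* on $I$ if all zeros with $t\in I$ are regular.

Theorem 3.1 and Example 4.1 also hold, with the same proofs, if only full-dimensional cells are used.

Let $\operatorname{jet}^qh(x)\in\mathcal J^q$ be the list of partial derivatives of $h$ at $x$ of orders $0,\dots,q$, and let $N=\dim\mathcal J^3$. A basic strong neighbourhood of $h$ consists of all $h'$ with $\|\operatorname{jet}^q(h'-h)(x)\|<\varepsilon(x)$ for all $x$, where $\varepsilon$ is continuous and positive. We use three textbook facts.

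- **(F1)** The $C^\infty$ maps are dense in $X^q$ ([5], Chapter 2).
- **(F2)** The zero set of a nonzero real polynomial is a Lebesgue null set.
- **(F3)** A $C^1$ map $\mathbb R^N\to\mathbb R^N$, being locally Lipschitz, sends null sets to null sets.

## 3 Genericity properties of the standard embedding

**Theorem 3.1.**

(i) $\phi^{-1}(\mathcal F|_{[0,1]})$ is open and dense in $X^3$.

(ii) $\phi^{-1}(\mathcal G|_{[0,1]})$ contains an open and dense subset of $X^2$.

(iii) The set of $h\in\phi^{-1}(\mathcal G|_{[0,1]})$ for which MFCQ holds at all feasible points with $t\in[0,1]$ is open in $X^2$.

The density assertions for $(0,1]$ follow at once. The extra hypothesis in (iii) is assumption (A4) of [S].

Call a point *3-good* if it is not a g.c. point or has one of the five types. Define *2-good* in the same way, with the condition $\beta_1\neq0$ deleted from Type 3. Being $q$-good depends only on the $q$-jet of $G$ at the point, so we may speak of $q$-good jets. We prepare the proof with three propositions.

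**Proposition 3.2.** Let finitely many pairs $(\pi,Q)$ be given, where $\pi:\mathbb R^{N-n}\to\mathcal J^3$ is a polynomial map and $Q$ is a nonzero polynomial on $\mathbb R^{N-n}$. Then a dense set of $h\in X^3$ satisfies, for all these pairs and all $x,\theta$,

$$\operatorname{jet}^3h(x)=\pi(\theta)\ \Longrightarrow\ Q(\theta)\ne0.\tag{3.1}$$

**Proof.** By (F1) it suffices to approximate a smooth $h$. Let $\Omega\cong\mathbb R^N$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{m+1}$ of degree at most 3. By Taylor's formula, exactly one $\omega\in\Omega$ satisfies $\operatorname{jet}^3(h+\omega)(x)=\pi(\theta)$, and it depends smoothly on $(x,\theta)\in\mathbb R^N$. By (F2) and (F3), the $\omega$ arising from $\mathbb R^n\times Q^{-1}(0)$ form a null set. So $h+\omega$ satisfies (3.1) for almost every $\omega$.

Take smooth functions $\rho_1,\rho_2,\dots$ with compact, locally finite supports such that the sets $V_\nu=\operatorname{int}\{\rho_\nu=1\}$ cover $\mathbb R^n$. Given $\varepsilon$, draw $\omega_1,\omega_2,\dots$ independently and uniformly from balls in $\Omega$ so small that $\|\operatorname{jet}^3(\rho_\nu\omega_\nu)\|<2^{-\nu}\varepsilon$ everywhere. Then $h'=h+\sum\rho_\nu\omega_\nu$ lies in the $\varepsilon$-neighbourhood of $h$.

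On $V_\nu$, the map $h'$ is $\omega_\nu$ plus a smooth map independent of $\omega_\nu$. By the first paragraph and Fubini's theorem, $h'$ almost surely satisfies (3.1) on $V_\nu$. There are only countably many $\nu$, so it almost surely does so everywhere. ∎

**Proposition 3.3.** For $q=2,3$, the $q$-good jets form an open set.

**Proof.** Suppose that jets $z^\nu$ which are not good converge to a good jet $z$. After passing to a subsequence, the $z^\nu$ have a common active set $A'$, contained in the active set $A$ of $z$. We may also assume that they have unit relations $\lambda^\nu$ which, extended by zeros, converge to a relation at $z$. So $z$ has one of the five types. We show that $z^\nu$ is good for large $\nu$, a contradiction.

Let $z$ be of Type 5. Its independence conditions persist, so $\lambda^\nu$ has at least $n+1$ nonzero entries. If $A'=A$, then $z^\nu$ is of Type 5. Otherwise $|A'|=n$, $U_{A'}$ is invertible, and $z^\nu$ is of Type 1.

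In the other types $\operatorname{rank}U_{A_0}=p$, so the relation $\lambda$ at $z$ is unique up to a factor. Rescale so that $\lambda^\nu\to\lambda$, with $\lambda^\nu_0=1$ in Types 1–3. Nonzero entries and minors stay nonzero, as do $\gamma$ in Type 2 and $\partial_tL$ in Type 4. In particular $A'=A$, except that $A'=B$ is possible in Type 2.

- If $z$ is of Type 1, so is $z^\nu$.
- If $z$ is of Type 2, then $z^\nu$ is of Type 1 when $A'=B$ or $\lambda_k^\nu\ne0$, and of Type 2 otherwise.
- If $z$ is of Type 3, then $z^\nu$ is of Type 1 when its matrix $K_A$ is nonsingular. Otherwise the kernel is a line close to the kernel at $z$, and $z^\nu$ is of Type 3.
- If $z$ is of Type 4, so is $z^\nu$ when $\lambda_0^\nu=0$. Otherwise $U_A$ and $U_{B\cup\{0\}}$ have the same column space at $z^\nu$, which is then of Type 1 by (K). ∎

**Proposition 3.4.** Every zero $(x,y,t)$ of $\mathcal H$ over a 2-good point $(x,t)$ is regular.

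**Proof.** At a zero, $A=\{j\mid y_j\ge0\}$ and $\lambda=(1,y_A)$ is a relation. This excludes Type 4. Put $S=\{j\mid y_j>0\}$.

It suffices to check the smallest cell containing the zero. The columns of the derivative belonging to $y_j<0$ are unit vectors. Deleting them and the corresponding rows leaves, up to signs of rows,

$$R=\begin{pmatrix}H&U_S&\partial_t\nabla_xL\\U_A^T&0&\partial_tG_A\end{pmatrix}.$$

We need the rows of $R$ to be independent. In Type 2, $R$ is square and $\det R=\pm\gamma\det K_B\ne0$. In the other types, let $(v,w)^TR=0$.

In Types 1 and 3 we have $S=A$, so $(v,w)\in\ker K_A$. It vanishes because $\det K_A\ne0$ or $\beta_2\ne0$, respectively. In Type 5 we have $|S|\ge n$, so $U_S^Tv=0$ gives $v=0$. Then $w=0$, because the full gradients are independent. ∎

**Proof of Theorem 3.1.**

**(i) a) Openness.** The $q$-jet of $\phi(h)$ at $(x,t)$ is a continuous function of $(t,\operatorname{jet}^qh(x))$. By Proposition 3.3, the pairs in $[0,1]\times\mathcal J^q$ that do not give a $q$-good jet form a closed set. Its projection $Z\subset\mathcal J^q$ is closed, since $[0,1]$ is compact. Hence

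$$O^q=\{h\in X^q\mid \operatorname{jet}^qh(x)\notin Z\ \text{ for all }x\}$$

is open: take $\varepsilon(x)=\min\{1,\operatorname{dist}(\operatorname{jet}^qh(x),Z)\}$. By definition, $O^3=\phi^{-1}(\mathcal F|_{[0,1]})$.

**(i) b) Density.** For $t>0$, divide $G_1,\dots,G_{m-1}$ by $t$ and use $\tau=(1-t)/t$ as the parameter. The constraints become $h_j(x)-\tau a_j\le0$.

This preserves the types. The division rescales the full gradients of the active constraints, and rescales $\lambda_j$ and $w_j$ inversely. It changes $\partial_t\nabla_xL$ by a combination of the vectors $\lambda_ju_j$, $j\in A$, which affects neither $\xi$ nor $\beta_2$. The change of parameter multiplies all first derivatives in $t$ by one nonzero factor. In the new form,

$$\gamma=u_k^T\xi-a_k\ \text{ with }K_B(\xi,\eta)=(0,a_B),\qquad \beta_2=-w^Ta_A,\qquad \partial_\tau L=-\lambda_A^Ta_A .$$

At $t=0$ only $G_m$ can be active, so $a_A=0$. Thus every g.c. point with $t\in[0,1]$ satisfies

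$$h_j(x)=\tau a_j\qquad(j\in A),\tag{3.2}$$

where we agree to take $\tau=0$ whenever $a_A=0$.

Consider such a point that is not of Type 1. We shall write $\operatorname{jet}^3h(x)=\pi(\theta)$ for a polynomial map $\pi:\mathbb R^{N-n}\to\mathcal J^3$, obtained by solving equations for some jet coordinates. The variables $\theta$ are $\tau$, some auxiliary unknowns, and all remaining jet coordinates. We shall also list nonzero polynomials in $\theta$ such that the point has one of the Types 2–5 if none of them vanishes at $\theta$.

The map and the list will depend only on finitely many choices of indices. Density then follows from Proposition 3.2, with $Q$ the product of the list.

If $a_A=0$, the list consists of $\tau$ alone. It vanishes at $\theta$, so (3.1) excludes such points. In describing the lists we therefore assume $a_A\ne0$.

*Case I: $p\ge n+1$.* Choose $A'\subset A$ with $|A'|=n+1$, and solve (3.2) for the values $h_j$, $j\in A'$. There are $N-(n+1)+1=N-n$ variables. List

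- $h_j-\tau a_j$ for $j\in\{1,\dots,m\}\setminus A'$;
- all $n\times n$ minors of $U_{A'\cup\{0\}}$;
- the determinant with columns $(u_j,-a_j)$, $j\in A'$.

These polynomials are nonzero, because the values and gradients occurring in them are free and $a_{A'}\ne0$. If none vanishes, then $A=A'$ and the point is of Type 5.

*Case II: $p\le n$ and some relation has a zero entry.* If $\lambda_0=0$, put $k=0$ and choose $r$ with $\lambda_r\ne0$. Otherwise put $r=0$ and choose $k$ with $\lambda_k=0$. Scale to $\lambda_r=1$ and let $B=A_0\setminus\{k,r\}$. Solve (3.2) for the $p$ active values, and set

$$u_r=-U_B\lambda_B .$$

With the unknowns $\tau$ and $\lambda_B$ there are $N-(p+n)+1+(p-1)=N-n$ variables. List

- $\lambda_j$ for $j\in B$;
- $\det K_B$ and $\det K_{B\cup\{k\}}$;
- $a_r+\lambda_B^Ta_B$ if $k=0$, and $\gamma\det K_B$ if $k\ne0$ (a polynomial by Cramer's rule).

The Hessian of $h_r$ and the $p\le n$ vectors $u_j$, $j\in B\cup\{k\}$, are free. Taking $H=\mathrm{Id}$ and these vectors orthonormal makes both determinants nonzero.

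For $k=0$, the last polynomial is nonzero because $a_A\ne0$. For $k\ne0$, fix a nonsingular $K_B$, which does not involve $u_k$. From $U_B^T\xi=a_B$ and $a_A\ne0$ we get $(\xi,a_k)\ne0$. So $\gamma=u_k^T\xi-a_k$ is nonzero for a suitable $u_k$.

If no listed polynomial vanishes, the point is of Type 4 for $k=0$ and of Type 2 for $k\ne0$.

*Case III: $p\le n$ and no relation has a zero entry.* Then $\operatorname{rank}U_A=p$, and we scale to $\lambda_0=1$. Since the point is not of Type 1, $K_A$ has a kernel vector $(v,w)$ with $v\ne0$. In particular $p<n$. Scale to $v_i=1$ for some $i$. Besides (3.2) we have

$$U_A^Tv=0,\qquad u_0=-U_A\lambda_A,\qquad Hv=-U_Aw .$$

Solve these in turn for the $i$-th row of $U_A$, for $u_0$, and for the $i$-th column of the symmetric matrix $D^2h_0$, its diagonal entry last. No division is needed, since $v_i=1$. With the unknowns $\tau,\lambda_A,v,w$ there are

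$$N-(2p+2n)+1+p+(n-1)+p=N-n$$

variables. List

- $\beta_1$ and $\beta_2$;
- the minor of $K_A$ obtained by deleting row and column $i$.

The free coordinate $\partial_i^3h_0$ occurs in $\beta_1$ with coefficient 1. The polynomial $\beta_2=-w^Ta_A$ is nonzero because $w$ is free. For the minor, take $v=e_i$, $w=0$, $H=\mathrm{Id}-e_ie_i^T$, and let $U_A$ have orthonormal columns perpendicular to $e_i$. This choice satisfies the equations, and the minor equals $\pm1$.

If no listed polynomial vanishes, then $\ker K_A$ is a line and the point is of Type 3. This proves (i).

**(ii)** The set $O^2$ is open by a). It contains $O^3$, so it is dense in $X^2$ by (i) and (F1). By Proposition 3.4 it lies in $\phi^{-1}(\mathcal G|_{[0,1]})$.

**(iii)** Call a 2-jet *exceptional* if it is feasible and violates MFCQ, or if a nonregular zero of $\mathcal H$ lies over it. By the argument in a), it suffices to show that exceptional jets form a closed set.

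Violation of MFCQ passes to limits, by taking a convergent subsequence of unit relations. Now let convergent jets carry nonregular zeros with multipliers $y^\nu$. We may assume that surjectivity fails on one fixed cell. If $(y^\nu)$ has a bounded subsequence, we obtain a nonregular zero over the limit jet. Otherwise $\|(y^\nu)^+\|\to\infty$, since the negative parts are the constraint values. The normalized vectors $(1,(y^\nu)^+)$ then accumulate at a relation $\lambda\ge0$ with $\lambda_0=0$, so the limit violates MFCQ. ∎

**Remark 3.5.** For completeness we recall the classical argument (cf. [8]) by which regularity yields a goal realizer, as in Theorems 3.3 and 3.5 of [S]. Let $h\in X^q$ have the form (1.1), and let MFCQ hold at all feasible points with $t\in[0,1]$. Assume JJT-regularity ($q=3$) or KH-regularity ($q=2$) on $(0,1]$.

At $t=0$ the mapping $\mathcal H$ has exactly one zero, and it lies over the Type 1 point $x^0$. With Proposition 3.4, all zeros over $[0,1]$ are regular. They form a compact set, since $\|x\|^2\le\varrho$ and MFCQ bounds $y$ as in (iii).

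At a regular zero at most one $y_j$ vanishes, for dimensional reasons. By the implicit function theorem, the zero set is locally a $C^{q-1}$ arc, or two such half-arcs in adjacent orthants. If the component starting at $t=0$ did not reach $t=1$, it would be a compact one-dimensional manifold with exactly one boundary point, which is impossible. So a piecewise $C^{q-1}$ path of stationary points joins $(x^0,0)$ to some $(x^*,1)$, and $x^*$ is a goal realizer.

## 4 An Illustrating Example

**Example 4.1.** *For $n\ge2$, neither $\phi^{-1}(\mathcal G|_{[0,1]})$ nor $\phi^{-1}(\mathcal G|_{(0,1]})$ is open in $X^2$.*

Let $e$ be a unit vector and take

$$h_0=\|x\|^2,\qquad h_1=\|x-e\|^4,\qquad h_j\equiv-1\quad(1<j<m),\qquad h_m=\|x\|^2-4 .$$

These data have the form (1.1), and $e$ is a goal realizer.

At $t=0$ the only stationary point is $0$, and it is of Type 1. For $0<t<1$ the first constraint reads $\|x-e\|\le\delta$ with $\delta=(\tau a_1)^{1/4}$. By convexity, the only stationary point is $\max(0,1-\delta)\,e$, and $H$ is positive definite there. This point is of Type 1 if $\delta\ne1$. If $\delta=1$ it is of Type 2, with $\xi=0$ and $\gamma=\partial_tG_1=1+a_1$.

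At $t=1$ the only feasible point is $e$. It is not stationary, since $A=\{1\}$, $u_1=0$ and $u_0=2e$. By Proposition 3.4, the problem is KH-regular on $[0,1]$.

Now let $\chi$ be smooth, compactly supported and equal to 1 near $0$. Replace $h_1$ by

$$h_1^\sigma(x)=h_1(x)+\chi\Big(\frac{x-e}{\sigma}\Big)\Big(\sigma^4(1-\|x\|^2)-h_1(x)\Big),\qquad 0<\sigma<1 .$$

The added term is supported in a fixed compact set, and its derivatives up to order 2 are $O(\sigma^2)$. Hence the perturbed data tend to $h$ in $X^2$ as $\sigma\to0$.

Near $e$ we have $h_1^\sigma=\sigma^4(1-\|x\|^2)$. So the perturbed Kojima mapping vanishes at

$$x=e,\qquad t=1,\qquad y_1=\sigma^{-4},\qquad y_j=h_j(e)<0\quad(j>1),$$

an interior point of a full-dimensional cell. There $H=0$, $u_1=-2\sigma^4e$ and $\partial_t\nabla_xL=-2e$. The first $n$ rows of $R$ therefore have rank $1<n$, and this zero is not regular for any $\sigma$. Thus the MFCQ hypothesis in Theorem 3.1 (iii) cannot simply be dropped.
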